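# Checking the Slater Condition in Many-Agent Markov Potential Games: Tight Time Bounds under ETH and Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for Markov potential games with a shared constraint rely on a Slater condition: whatever the others do, each agent can make the constraint hold strictly. We study the time needed to check this condition to tolerance $\epsilon$. The game is given explicitly and has $N$ agents, a fixed number $A\ge2$ of actions per agent, and a fixed discount factor ($1/2$ in the lower bounds). Up to factors polynomial in the input length, we settle two regimes. For every sufficiently small fixed $\epsilon$, time $(1/\epsilon)^{\Theta(NA)}$ is sufficient and, under Gap-ETH, necessary. For $\epsilon=2^{-\sqrt N}$, time $N^{\Theta(NA)}$ is sufficient and, under ETH, necessary. With two actions and $M=2^N$ joint actions, these bounds are $M^{\Theta(\log(1/\epsilon))}$ and $M^{\Theta(\log\log M)}$. The same bounds hold for approximating the minmax value of a normal-form game. In one-state games with three actions, they also hold for approximately maximizing a potential under one shared constraint.

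## Introduction

In constrained multi-agent reinforcement learning, agents pursue their own rewards while keeping an expected cost below a threshold. Existence theorems and learning guarantees for this model often assume that each agent alone can restore strict feasibility (Altman and Shwartz 2000; Alatur et al. 2024). The margin in this Slater condition bounds the multipliers and enters the sample complexity.

Feng, Dorothy, and Fu (2025) asked how to check the condition in Markov potential games (MPGs) with a shared constraint. Their test merges all agents but one into a single adversary and solves a two-player zero-sum game. A merged adversary can correlate actions that the actual agents choose independently, so the test can reject games with a large margin.

An exact test must compute a minmax value against independent opponents. This is known to be hard for three players with many actions each. Those results do not cover many agents with a few actions each. In that regime the input table is exponential in the number of agents, while a mixed profile has only logarithmically many parameters in the table size. A polynomial-time algorithm is therefore plausible. We show that, under the Exponential Time Hypothesis (ETH), there is none. Our results concern explicitly given games with a fixed number $A$ of actions per agent and a fixed discount factor.

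First, we give a test that is correct whenever the margin exceeds $\epsilon$ in absolute value. It combines known tools and runs in time $(A\min\{1/\epsilon,N\})^{O(NA)}$, up to polynomial factors.

Second, we prove that this running time is optimal, up to the constant in the exponent, in two regimes. These lower bounds are our main contribution. Under Gap-ETH, grid search over mixed profiles is optimal for every sufficiently small fixed tolerance. Under ETH, general real algebraic algorithms are optimal at tolerance $2^{-\sqrt N}$. For $A=2$ and $M=2^N$ the results are as follows.

| Tolerance | Time | Hypothesis for the lower bound |
|---|---|---|
| small fixed $\epsilon$ | $M^{\Theta(\log(1/\epsilon))}$ | Gap-ETH |
| $2^{-\sqrt N}$ | $M^{\Theta(\log\log M)}$ | ETH |

Third, we transfer both bounds to maximizing a potential under one shared constraint, in one-state games with three actions. The lower bounds hold even when the Slater margin is a constant.

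## Related Work

**Constrained MPGs.** Alatur et al. (2024) learn Nash policies by coordinate ascent, with a sample complexity that depends on the Slater margin. Jordan, Barakat, and He (2024) give an independent learning algorithm under a related condition. Feng, Dorothy, and Fu (2025) study a primal-dual method and pose the checking problem.

**Minmax values.** Von Stengel and Koller (1997) and Basilico et al. (2017) study teams that cannot correlate. For three players, the minmax value is NP-hard to approximate to inverse-polynomial accuracy (Borgs et al. 2008; Hansen et al. 2008). Its exact decision problem is $\exists\mathbb R$-complete (Hansen 2019), and constant accuracy is hard under a planted clique assumption (Eickmeyer, Hansen, and Verbin 2012). All of these reductions use growing action sets. We know of no earlier superpolynomial lower bound for explicit games with bounded action sets.

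**Equilibria of team games.** Approximate Nash equilibria between a team and one adversary can be computed efficiently (Kalogiannis et al. 2023). With two teams the problem is PPAD-hard (Anagnostides et al. 2026; Bernasconi et al. 2026). An equilibrium need not be the team's best strategy, so it does not certify the Slater condition.

## Preliminaries

**Notations.** We write $[q]=\{1,\dots,q\}$. The symbol $\log$ denotes the base-2 logarithm, and $Z$ is a standard Gaussian variable.

**MPGs with a shared constraint.** There are $N$ agents, a finite state space $\mathcal S$, and action sets with $2\le|\mathcal A_i|\le A$. The game has transition kernel $P$, shared cost $c(s,a)\in[0,1]$, threshold $\alpha$, discount factor $\gamma$, and initial distribution $\rho$. Put $H=1/(1-\gamma)$ and $M=\prod_i|\mathcal A_i|$. The input lists all entries as rational numbers and has length $L$.

**Policy and value function.** Policies are stationary, and agents randomize independently. The cost value is $V_c(\pi)=\mathbb E\sum_{t\ge0}\gamma^tc(s_t,a_t)$ with $s_0\sim\rho$. In an MPG, a potential $\phi$ records the change in each agent's reward value under its own deviations. With a common reward $r$, one can take $\phi=V_r$. Rewards matter only in Corollary 1.

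**Team problem.** A team of $n$ agents faces a defender. For each defender action $b$, a function $f_b$ on the team's joint actions is given. The value is
$$\mathrm{val}(f)=\max_{\mu=\mu_1\otimes\cdots\otimes\mu_n}\ \min_b\ \mathbb E_{a\sim\mu}f_b(a).$$
Up to sign, this is the defender's minmax value in a normal-form game.

**Complexity hypotheses.** ETH states that, for some $\kappa>0$, 3SAT on $\nu$ variables cannot be decided in time $O(2^{\kappa\nu})$ (Impagliazzo and Paturi 2001).

We use Gap-ETH in its standard bounded-occurrence form (Dinur 2016; Manurangsi and Raghavendra 2017). It asserts that there are constants $\kappa,\delta\in(0,1)$ and $D$ for which the following task cannot be solved in time $O(2^{\kappa\nu})$. Given a 3CNF formula with each variable in at most $D$ clauses, decide whether it is satisfiable or every assignment violates at least a $\delta$ fraction of the clauses.

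## The Slater Margin as a Team Value

**Assumption 1 (Slater Condition).** For every agent $i$ and every $\pi_{-i}$, some $\pi_i$ satisfies $V_c(\pi_i,\pi_{-i})<\alpha$.

Define
$$w_i=\max_{\pi_{-i}}\min_{\pi_i}V_c(\pi_i,\pi_{-i}),\qquad u^*=\alpha-\max_iw_i.$$
Assumption 1 holds exactly when the margin $u^*$ is positive. To *check it with tolerance $\epsilon$* means to distinguish $u^*>\epsilon$ from $u^*<-\epsilon$.

The margin reduces to team problems by the argument of Shapley (1953).

**Lemma 1.** Let $(T_iV)(s)$ be the value of the team problem with defender $i$ and payoffs
$$f_b(a_{-i})=c(s,b,a_{-i})+\gamma\sum_{s'}P(s'|s,b,a_{-i})V(s').$$
Then $T_i$ is a $\gamma$-contraction in the supremum norm, and its fixed point satisfies $w_i=\mathbb E_{s\sim\rho}V_i^*(s)$.

*Proof.* The value of a team problem is 1-Lipschitz in its payoffs, which gives the contraction.

Let the team use a maximizer for $T_iV_i^*$ at each state. Against any $\pi_i$, the policy evaluation operator maps $V_i^*$ to a function that is at least $V_i^*$. Iterating gives $w_i\ge\mathbb E_\rho V_i^*$.

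Against any $\pi_{-i}$, let agent $i$ choose a minimizing action at each state. The evaluation operator then maps $V_i^*$ to a function that is at most $V_i^*$. This gives the reverse inequality. □

Conversely, every team problem occurs as a Slater check. We say that a team problem with payoffs in $[0,1]$ *encodes a formula with gap* $g\in(0,1/4]$ if it comes with a rational $\theta\in[1/4,3/4]$ such that

- $\mathrm{val}(f)\ge\theta$ when the formula is satisfiable;
- $\mathrm{val}(f)\le\theta-g$ when it is a no-instance.

**Lemma 2.** Such a team problem yields an MPG with $n+1$ agents, the same action sets, three states, deterministic transitions, and $\gamma=1/2$. Checking Assumption 1 in this game with tolerance $\epsilon\le g/5$ decides the formula.

*Proof.* All rewards are zero. The initial state $s_0$ has cost zero. It leads to $s_1$ if every team agent plays its first action, and otherwise to an absorbing state $s_2$ of cost zero. State $s_1$ has cost $f_b(a)$ and leads to $s_2$.

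Each team agent $j$ can avoid $s_1$, so $w_j=0$. The defender's value is $\mathrm{val}(f)/2$. With $\alpha=\theta/2-g/4$, a satisfiable formula gives $u^*\le-g/4$, and a no-instance gives $u^*\ge g/4$. □

## Algorithm for Checking the Slater Condition

> **Algorithm 1: Value iteration against an independent team**
>
> 1. Input: the game and a tolerance $\epsilon\in(0,1)$.
> 2. For each $i\in[N]$, set $V_i=0$ and repeat line 3 for $\lceil H\ln(2H/\epsilon)\rceil$ rounds.
> 3. Replace $V_i$ by a vector in $[0,H]^{\mathcal S}$ within $\epsilon/(2H)$ of $T_iV_i$, using $O(\log(2H/\epsilon))$ bits per entry.
> 4. Return $\widehat u=\alpha-\max_i\mathbb E_\rho V_i$, and accept if $\widehat u>0$.

**Solving the team problem.** Line 3 uses the faster of two known methods. The first is the sampling argument for product distributions (Hoeffding 1963; Babichenko, Barman, and Peretz 2014). The second is Renegar's (1992) algorithm. It decides whether $m$ polynomial equations and inequalities of degree at most $d\ge2$ in $v$ real variables have a solution. Its running time is $(md)^{O(v)}$ times a polynomial in the coefficient length.

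**Lemma 3.** Consider a team problem with at most $N$ participants, at most $A$ actions each, and payoffs in $[0,1]$. Its value can be computed within $\eta\le1/2$ in time $(A\min\{1/\eta,N\})^{O(NA)}$, times a polynomial in the input length and $\log(1/\eta)$.

*Proof.* Fix a product distribution $\mu$. Draw $k$ independent actions $a_j^h$, $h\in\mathbb Z_k$, from each $\mu_j$. Let $\widehat\mu$ be the product of the empirical distributions. Then $\mathbb E_{\widehat\mu}f_b$ is the average, over shifts $d\in\mathbb Z_k^n$, of
$$\frac1k\sum_{h\in\mathbb Z_k}f_b(a_1^{h+d_1},\dots,a_n^{h+d_n}).$$
For each shift, the $k$ summands are independent with mean $\mathbb E_\mu f_b$. By convexity, Hoeffding's exponential moment bound also holds for the average over shifts. Hence
$$\Pr\big[\mathbb E_{\widehat\mu}f_b\le\mathbb E_\mu f_b-\eta\big]\le e^{-2k\eta^2}.\tag{1}$$
Take $k=\lceil\ln(2A)/(2\eta^2)\rceil$. A union bound over $b$ shows that some profile whose probabilities are multiples of $1/k$ is $\eta$-optimal. We enumerate these profiles, of which there are at most $(k+1)^{NA}$.

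For the other bound, the statement $\mathrm{val}(f)\ge\theta$ is a system of $O(NA)$ polynomial conditions of degree at most $N$ in at most $NA$ variables. Apply Renegar's algorithm with binary search on $\theta$. □

## Theoretical Guarantees

**Theorem 1.** Algorithm 1 satisfies $|\widehat u-u^*|\le\epsilon$ and runs in time
$$\mathrm{poly}(L,H,\log(1/\epsilon))\cdot\big(A\min\{H/\epsilon,N\}\big)^{O(NA)}.$$

The next two theorems hold already for games with three states, deterministic transitions, $\gamma=1/2$, and entries of $\mathrm{poly}(N)$ bits. They also hold for approximating $\mathrm{val}(f)$ within $\epsilon$, with $N$ participants and payoffs in $[0,1]$.

**Theorem 2 (Fixed tolerance).** Assume Gap-ETH. There are constants $\kappa_1,\epsilon_0>0$ with the following property. For every fixed $A\ge2$ and fixed $0<\epsilon\le\epsilon_0A^{-4}$, Assumption 1 cannot be checked with tolerance $\epsilon$ in time $O((1/\epsilon)^{\kappa_1NA})$.

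**Theorem 3 (Small tolerance).** Assume ETH. There is a constant $\kappa_2>0$ with the following property. For every fixed $A\ge2$, Assumption 1 cannot be checked with tolerance $2^{-\sqrt N}$ in time $O(N^{\kappa_2NA})$.

The constants do not depend on $A$, so both theorems match Theorem 1 in $N$ and in $A$. Under the respective hypotheses, Theorem 2 excludes time $F(\epsilon)\,\mathrm{poly}(L)$ for every function $F$, and Theorem 3 excludes time $\mathrm{poly}(L,1/\epsilon)$.

Knowing that Assumption 1 holds does not make the constrained optimum easy. Let $\mathrm{OPT}(\alpha)=\max\{\phi(\pi):V_c(\pi)\le\alpha\}$.

**Corollary 1.** Consider one-state games with $\gamma=1/2$, three actions per agent, a common reward in $[0,1]$, and $u^*\ge1/4$. Up to polynomial factors in $L$, computing a number in
$$[\mathrm{OPT}(\alpha)-\epsilon,\ \mathrm{OPT}(\alpha+\epsilon)+\epsilon]$$
takes time $(1/\epsilon)^{\Theta(N)}$ for sufficiently small fixed $\epsilon$, and time $N^{\Theta(N)}$ for $\epsilon=2^{-\sqrt N}$. The lower bounds assume Gap-ETH and ETH, respectively.

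For $A=2$, Theorem 2 needs more than one state.

**Proposition 1.** For one state, two actions per agent, and fixed $\gamma$ and $\epsilon$, Assumption 1 can be checked with $M^{1+o(1)}$ arithmetic operations.

**Compare with Feng, Dorothy, and Fu (2025).** Their test is sound but incomplete for $N\ge3$. Take one state and two actions, with cost 1 when all agents agree and cost 0 otherwise. If the other agents play their first action with probabilities $x_j$, then
$$w_i=H\max_x\min\Big\{\prod_{j\ne i}x_j,\ \prod_{j\ne i}(1-x_j)\Big\}=2^{1-N}H.$$
A merged adversary obtains $H/2$. At $\alpha=H/2$, their test therefore never returns a positive margin, although $u^*=(1/2-2^{1-N})H$. If the merged adversary is restricted to product policies, the approximate saddle point that the test requests does not exist at small accuracy.

That paper also states strong duality under Assumption 1. We do not use this statement, and it fails for product policies. In the duality-gap example of Alatur et al. (2024), either agent can force cost zero, so Assumption 1 holds.

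### Proof of Theorem 2

The reduction stores about $A\log(1/\epsilon)$ bits of an assignment in each agent's mixed action. The difficulty is that a payoff sees only one sampled action per agent.

We store the assignment in the Hadamard transform of the mean actions. In that basis the sampling noise is nearly Gaussian, and its variance is the same in every coordinate. The defender forces this variance to stay high. A deconvolution then removes the noise in expectation, and averaging over the clauses estimates the violated fraction from a single joint action.

**Action sets.** Put $B=\lfloor A/2\rfloor$. We use $2B$ actions per agent and duplicate one if $A$ is odd. Let $v_l\in\{\pm1\}^B$ have its first $l$ entries equal to $+1$ and the rest equal to $-1$. A team agent chooses $a_i\in\{\pm v_1,\dots,\pm v_B\}$.

Since $v_0=-v_B$ and $(v_l-v_{l-1})/2$ is the $l$-th unit vector,
$$\text{every }x_i\in[-1/B,1/B]^B\text{ is the mean of some mixed action.}\tag{2}$$
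We call $l\in[B]$ a *layer*. The defender's actions are the pairs $(l,\pm)$.

Fix an integer $\ell\ge1$ and put $q=2^\ell$. In Steps I–IV, asymptotic notation refers to $\nu\to\infty$. Its constants may depend on $B,q,\delta,D$, but not on the formula or the team's policy.

**Step I: Placing the variables.** Delete unused variables, so that the number $m$ of clauses lies in $[\nu/3,D\nu]$. Group the variables into $\lceil\nu/\ell\rceil$ *symbols* with values in $[q]$. Each clause involves at most three symbols. Call two symbols adjacent if they share a clause. Each symbol has at most $\Delta=2D\ell$ neighbors.

Distribute the symbols evenly among the layers. Let $n$ be the least power of two for which each layer holds at most $n/4$ symbols. Then $m=\Theta(n)$, and $n\le9\nu/(B\ell)$ for large $\nu$. Index both the team agents and a set of *frequencies* by $G=\mathbb F_2^{\log n}$.

**Lemma 4.** In polynomial time, one can give each symbol $v$ a nonzero frequency $j(v)$, with distinct frequencies within each layer, so that every $d\in G$ equals $j(v)+j(v')$ for only $O(1)$ adjacent pairs.

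*Proof.* Assign frequencies one at a time. Call $d$ saturated once at least $\Delta^2B$ adjacent pairs have sum $d$. There are at most $\Delta Bn/8$ adjacent pairs, so at most $n/(8\Delta)$ values are saturated.

For the next symbol, avoiding saturated sums excludes at most $n/8$ frequencies. Avoiding zero and the frequencies already used in its layer excludes at most $n/4$ more. A frequency is therefore available. No sum occurs more than $\Delta^2B+\Delta$ times. □

**Step II: Gaussian behavior.** Fix any product policy of the team, and let $x_{il}=\mathbb Ea_{il}$. Define
$$Y_{l,j}=\frac1{\sqrt n}\sum_{i\in G}(-1)^{i\cdot j}a_{il},\qquad t_{l,j}=\mathbb EY_{l,j}.$$
The variance of $Y_{l,j}$ does not depend on $j$. By Parseval's identity it equals
$$\sigma_l^2=1-\frac1n\sum_ix_{il}^2=1-\frac1n\sum_jt_{l,j}^2.\tag{3}$$
For a symbol $v$, write $Y_v,t_v,\sigma_v$ for these quantities at its layer and frequency.

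We use a standard comparison. Let $Y$ consist of at most three of these coordinates. Let $Y'$ have independent Gaussian coordinates with the same means and variances. For a fixed smooth $h$ with bounded second and third derivatives,
$$|\mathbb Eh(Y)-\mathbb Eh(Y')|=O\Big(n^{-1/2}+\sum_{e\ne e'}|\mathrm{Cov}(Y_e,Y_{e'})|\Big).\tag{4}$$
Indeed, $Y$ is a sum of $n$ independent vectors of size $O(n^{-1/2})$. Replace them one at a time by Gaussians with the same mean and covariance. By Taylor's theorem, each replacement costs $O(n^{-3/2})$. Then interpolate linearly between the covariance matrix and its diagonal. The derivative of the Gaussian expectation along this path is bounded by the second derivatives of $h$ times the off-diagonal covariances.

**Lemma 5.** The sum of $|\mathrm{Cov}(Y_v,Y_{v'})|$ over adjacent pairs is $O(\sqrt n)$.

*Proof.* By independence across agents, $\mathrm{Cov}(Y_{l,j},Y_{l',j'})=\Gamma_{ll'}(j+j')$, where
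$$\Gamma_{ll'}(d)=\frac1n\sum_i(-1)^{i\cdot d}\,\mathrm{Cov}(a_{il},a_{il'}).$$
Parseval's identity gives $\sum_d\Gamma_{ll'}(d)^2\le1$. By Lemma 4, the squared covariances of adjacent pairs sum to $O(1)$. There are $O(n)$ such pairs, so Cauchy–Schwarz finishes the proof. □

**Step III: Two defender actions enforce high variance.** Let $\chi(z)=\mathrm{erf}(z/\sqrt2)$, and set
$$U_{l,\pm}=-\cos Y_{l,0}\pm3\chi(Y_{l,0})\in[-4,4].$$

**Lemma 6.** Every product policy satisfies $\min_\pm\mathbb EU_{l,\pm}\le-e^{-\sigma_l^2/2}+o(1)$. If $t_{l,0}=0$, both expectations equal $-e^{-\sigma_l^2/2}+o(1)$.

*Proof.* Write $t=t_{l,0}$ and $\sigma=\sigma_l\le1$. By (4),
$$\mathbb EU_{l,\pm}=-e^{-\sigma^2/2}\cos t\pm3\chi\big(t/\sqrt{1+\sigma^2}\big)+o(1).$$
This gives the second claim. For the first, it suffices to show $1-\cos t\le3\chi(|t|/\sqrt2)$. The function $\chi$ is increasing and concave on $[0,\infty)$, and $\chi(\sqrt2)>0.84$. Hence
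$$3\chi(|t|/\sqrt2)\ge\min\{|t|,2\}\ge1-\cos t.\qquad\square$$

**Step IV: Estimating the violated fraction.** We will use Spencer's (1985) theorem. It gives an absolute constant $K\ge1$ such that every $n\times n$ matrix $W$ with entries in $[-1,1]$ has a sign vector $\xi$ with $\|W\xi\|_\infty\le K\sqrt n$. Set
$$\beta=\frac1{KB},\qquad \tau=\frac{\delta\beta^2}{384q^2},\qquad \overline\sigma^2=1-\frac{\beta^2}4,\qquad \underline\sigma^2=\overline\sigma^2-\tau.$$
The value $w\in[q]$ will be represented by either of the numbers $\pm\beta w/q$.

Choose nonnegative trigonometric polynomials $p_1,\dots,p_q$ with sum 1 such that
$$p_w(t)\ge1-\delta/24\quad\text{whenever}\quad\big||t|-\beta w/q\big|\le\beta/(4q).\tag{5}$$
To obtain them, take a piecewise linear $2\pi$-periodic partition of unity whose $w$-th member equals 1 on the set in (5). These sets are closed and disjoint. Fejér means of a common, sufficiently high order preserve nonnegativity and the sum, and they converge uniformly.

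Let $\psi_w$ be obtained from $p_w$ by multiplying its $k$-th Fourier coefficient by $e^{k^2\underline\sigma^2/2}$. For $\sigma\ge\underline\sigma$, comparison of coefficients gives
$$\mathbb E\psi_w(t+\sigma Z)=\mathbb Ep_w\Big(t+\sqrt{\sigma^2-\underline\sigma^2}\,Z\Big).\tag{6}$$
The right side is a probability distribution over $w$. When every $\sigma_l\ge\underline\sigma$, define the *decoded assignment* by drawing each symbol $v$ independently from (6), with $t=t_v$ and $\sigma=\sigma_v$.

For a clause $C$, write $v\in C$ for its distinct symbols. Define the following function of the joint action:
$$R(a)=\frac1m\sum_C\ \sum_{(w_v)_{v\in C}\text{ violating }C}\ \prod_{v\in C}\psi_{w_v}(Y_v).$$

**Lemma 7.** Every product policy satisfies $\mathrm{Var}(R)=O(1/n)$. If every $\sigma_l\ge\underline\sigma$, then $\mathbb ER$ is within $O(n^{-1/2})$ of the expected fraction of clauses violated by the decoded assignment.

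*Proof.* For the mean, apply (4) to each clause. By (6), the independent Gaussian expectation is the probability that the decoded assignment violates that clause. Each adjacent pair occurs in $O(1)$ clauses, so Lemma 5 bounds the average error by $O(n^{-1/2})$.

For the variance, write $R=h(Y)$, where $Y$ now denotes all $Bn$ coordinates. Each symbol occurs in $O(1)$ clauses. Hence every partial derivative of $h$ is $O(1/n)$, and $\|\nabla h\|_2^2=O(1/n)$.

Replace $a_i$ by an independent copy $a_i'$. Each coordinate of $Y$ moves by at most $2/\sqrt n$. Taylor's theorem, applied clause by clause, shows that $R$ changes by
$$\sum_l(a'_{il}-a_{il})\zeta_{il}+O(1/n),\qquad \zeta_{il}=\frac1{\sqrt n}\sum_j(-1)^{i\cdot j}\partial_{l,j}h(Y).$$
By Parseval's identity, $\sum_{i,l}\zeta_{il}^2=\|\nabla h(Y)\|_2^2=O(1/n)$. Thus the squared changes, summed over $i$, are $O(1/n)$. The Efron–Stein inequality bounds the variance by half the expectation of this sum. □

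**Step V: Completing the reduction.** Define
$$f_{l,\pm}(a)=\frac{5+U_{l,\pm}(a)-\mathbb 1\{R(a)>\delta/2\}}9\in[0,1].$$
In the actual table, compute $R$ and then each payoff to accuracy $1/n$, keeping the payoffs in $[0,1]$. This affects only the $o(1)$ terms below.

**Lemma 8.** For large $\nu$, this team problem encodes the formula with gap $g=\tau/40$.

*Proof.* Suppose first that $(w_v)$ is a satisfying assignment. In each layer, prescribe the magnitudes $|t_{l,j}|$ as follows:

- use $\beta w_v/q$ at the frequency of each symbol $v$;
- use $0$ at frequency zero;
- use a common value in $[0,\beta]$ elsewhere, chosen so that $\sum_jt_{l,j}^2=n\beta^2/4$.

The last choice is possible because at most $n/4$ frequencies carry symbols and at least $n/4$ nonzero frequencies remain.

Apply Spencer's theorem to the matrix with entries $(-1)^{i\cdot j}|t_{l,j}|/\beta$. It supplies signs for the $t_{l,j}$ such that
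$$x_{il}=\frac1{\sqrt n}\sum_j(-1)^{i\cdot j}t_{l,j}$$
has absolute value at most $K\beta=1/B$. By (2), some product policy has these means. The Hadamard transform is its own inverse, so this policy has the prescribed $t_{l,j}$. By (3), every $\sigma_l$ equals $\overline\sigma$.

Chebyshev's inequality gives $\Pr[|\sqrt\tau Z|>\beta/(4q)]\le\delta/24$. By (5) and (6), each symbol is decoded correctly with probability at least $1-\delta/12$. Each clause is therefore violated with probability at most $\delta/4$. Lemma 7 gives $\Pr[R>\delta/2]=o(1)$, and Lemma 6 yields
$$\mathrm{val}(f)\ge\frac{5-e^{-\overline\sigma^2/2}}9-o(1).\tag{7}$$

Now suppose that every assignment violates at least a $\delta$ fraction of the clauses, and fix any product policy. If some $\sigma_l<\underline\sigma$, the defender chooses that layer and Lemma 6 applies. Otherwise, Lemma 7 gives $\mathbb ER\ge\delta-o(1)$ and $\Pr[R>\delta/2]=1-o(1)$. Lemma 6 then bounds the team's payoff by $4/9+o(1)$. In both cases,
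$$\mathrm{val}(f)\le\frac{5-e^{-\underline\sigma^2/2}}9+o(1).\tag{8}$$

The leading terms of (7) and (8) lie in $[4/9,5/9]$ and differ by at least $e^{-1/2}\tau/18>\tau/30$. Choose a rational $\theta$ below the leading term of (7) by less than $\tau/120$. □

Given $\epsilon$, take the largest $\ell$ for which $\epsilon\le g/5=\tau/200$. Then
$$\ell\ge\tfrac12\log(1/\epsilon)-\log B-C_\delta,$$
where $C_\delta$ depends only on $\delta$. For small enough $\epsilon_0$, the condition $\epsilon\le\epsilon_0A^{-4}$ gives $\ell\ge\frac14\log(1/\epsilon)$ and $\ell\ge60/\kappa$.

The game of Lemma 2 has $NA\le3B(n+1)\le30\nu/\ell$ for large $\nu$. Its table can be written in time $A^N\mathrm{poly}(\nu)\le2^{\kappa\nu/2}\mathrm{poly}(\nu)$. Moreover,
$$(1/\epsilon)^{\kappa_1NA}\le2^{120\kappa_1\nu}.$$
With $\kappa_1=\kappa/240$, a checker with the stated running time contradicts Gap-ETH. So does an algorithm that approximates $\mathrm{val}(f)$ within $\epsilon$ in that time. □

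## Conclusion

For explicit games with bounded action sets and a fixed discount factor, we determined the exponent of the Slater checking problem up to a constant factor in two regimes. Grid search is optimal at small fixed tolerance under Gap-ETH, and real algebraic methods are optimal at tolerance $2^{-\sqrt N}$ under ETH. Intermediate tolerances, such as $1/N$, remain open.

## Appendix A: Proof of Theorem 1

The payoffs in Lemma 1 lie in $[0,H]$ whenever $V$ does. Divide them by $H$, apply Lemma 3 with $\eta=\epsilon/(4H^2)$, and round. This implements line 3 within the stated time.

After $T=\lceil H\ln(2H/\epsilon)\rceil$ rounds, the contraction property gives
$$\|V_i-V_i^*\|_\infty\le\gamma^TH+\frac{\epsilon}{2H}\sum_{t<T}\gamma^t\le\epsilon.$$
Lemma 1 now gives $|\widehat u-u^*|\le\epsilon$. □

## Appendix B: Proof of Theorem 3

We keep the action sets and layers used for Theorem 2. Call a polynomial in $(x_{il})$ *admissible* if each of its monomials contains at most one variable of each agent, to the first power. By independence, an admissible $F$ satisfies $\mathbb EF(a)=F(x)$.

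To read many bits from one real number, we need polynomials of high degree in that number. We make them admissible using a constant-rate code with many disjoint recovery sets, as in Fazeli, Vardy, and Yaakobi (2015).

**Parameters.** Take a 3CNF formula with $\nu$ variables and no repeated clauses. Let $p_0$ be the least integer with $Bp_0^2\lfloor\frac12\log p_0\rfloor\ge\nu$, and let $p\in[p_0,2p_0]$ be prime. Put $\ell=\lfloor\frac12\log p\rfloor$ and $q=2^\ell\le\sqrt p$. For large $\nu$, we have $\nu\le Bp^2\ell\le5\nu$.

After padding, group the variables into symbols with values in $[q]$. Index them by a layer and a point of $\mathbb F_p^2$.

**The code.** For $t\in\mathbb R^{\mathbb F_p^2}$, let $E(t)$ list the $p^2$ entries of $t$ and its averages over the $p^2$ nonvertical lines. Each such line $J$ through a point $z$ gives a linear form that recovers $t_z$:
$$t_z=p\,E(t)_J-\sum_{z'\in J\setminus\{z\}}E(t)_{z'}.\tag{9}$$
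For fixed $z$, these $p$ forms have disjoint supports, because the lines meet only at $z$.

Use $n=8p^2$ team agents, divided into four blocks. Define
$$\mathcal W=\{(E(t),-E(t),E(t),-E(t)):t\in\mathbb R^{\mathbb F_p^2}\}\subset\mathbb R^n.$$
Every vector in $\mathcal W$ has coordinate sum zero. We write $x\in\mathcal W^B$ when each layer of $x$ lies in $\mathcal W$.

**The clause polynomial.** Let
$$\lambda_w(t)=\prod_{w'\in[q]\setminus\{w\}}\frac{qBt-w'}{w-w'}$$
be the Lagrange polynomials for the nodes $w/(qB)$. Consider
$$\sum_C\ \sum_{(w_v)_{v\in C}\text{ violating }C}\ \prod_{v\in C}\lambda_{w_v}(t_v)^2.\tag{10}$$
This vanishes at the nodes of a satisfying assignment. Since $\sum_w\lambda_w\equiv1$, each real $t_v$ has a value $w_v$ with $|\lambda_{w_v}(t_v)|\ge1/q$. For an unsatisfiable formula these values violate a clause, so (10) is at least $q^{-6}$ everywhere.

For each clause, read its distinct symbols from distinct blocks, correcting for the block's sign. Each $\lambda_{w_v}(t_v)^2$ has $2(q-1)\le p$ affine factors. In each factor, replace $t_v$ by a different form (9) from the chosen block and the symbol's layer. The resulting polynomial $\Psi(x)$ is admissible and equals (10) on $\mathcal W^B$.

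It is a sum of $\mathrm{poly}(p)$ products of at most $6q$ affine factors with coefficients bounded by $\mathrm{poly}(p)$. We can therefore compute an integer $\Lambda=2^{O(q\log p)}$ that bounds both $|\Psi|$ and $\|\nabla\Psi\|_2$ on $[-n,n]^{nB}$.

**Enforcing the code.** Adversaries have been used to eliminate squared variables through copy gadgets (Hollender, Maystre, and Nagarajan 2025). Here, two defender actions handle all the squares in one layer.

Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$. It is a rational matrix computable in polynomial time. Put $S_l(x)=\sum_ix_{il}$ and
$$Q(x)=\sum_l\Big[S_l(x)\sum_i\Pi_{ii}x_{il}-\sum_{i,i'}\Pi_{ii'}x_{il}x_{i'l}\Big].$$
The squared terms cancel, so $Q$ is admissible. With $\eta=q^{-6}\Lambda^{-2}$, define
$$F_{l,\pm}=Q-\eta\Psi\pm nBS_l,\qquad f_{l,\pm}(a)=\frac12+\frac{F_{l,\pm}(a)}{8Bn^2}.$$
Since $|F_{l,\pm}(a)|\le B(n^2+n)+1+Bn^2\le4Bn^2$, the payoffs lie in $[0,1]$.

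**Satisfiable formulas.** Encode the nodes of a satisfying assignment. The resulting $x\in\mathcal W^B$ has entries in $[-1/B,1/B]$, so it is attainable by (2). At this point $Q$, $\Psi$, and every $S_l$ vanish. Hence $\mathrm{val}(f)\ge1/2$.

**Unsatisfiable formulas.** Let $x$ be any vector of mean actions, and let $d$ be its Euclidean distance from $\mathcal W^B$. Since $0\le\Pi_{ii}\le1$,
$$Q(x)\le nB\max_l|S_l(x)|-d^2.$$
The segment from $x$ to its projection onto $\mathcal W^B$ lies in $[-n,n]^{nB}$, so $\Psi(x)\ge q^{-6}-\Lambda d$. Therefore
$$\min_{l,\pm}F_{l,\pm}(x)\le-d^2+\eta\Lambda d-\eta q^{-6}\le\frac{\eta^2\Lambda^2}4-\eta q^{-6}=-\frac34\eta q^{-6}.$$
The team problem thus encodes the formula with $\theta=1/2$ and
$$g=\frac{\eta q^{-6}}{16Bn^2}=2^{-O(\sqrt p\log p)}.\tag{11}$$

**Running time.** We have $N=8p^2+1$, so $2^{-\sqrt N}\le g/5$ for large $\nu$, and Lemma 2 applies. The table has entries of $\mathrm{poly}(N)$ bits and is built in time $A^N\mathrm{poly}(\nu)=2^{o(\nu)}$. For large $\nu$,
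$$NA\log N\le100Bp^2\ell\le500\nu.$$
With $\kappa_2=\kappa/1000$, a running time of $O(N^{\kappa_2NA})$ contradicts ETH. □

## Appendix C: Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** For the upper bound at fixed $\epsilon$, apply (1) to the reward and to one minus the cost. Then return the best value among grid profiles with $V_c\le\alpha+\epsilon$. For the other upper bound, use Renegar's algorithm with binary search.

For the lower bounds, take either construction with $B=1$. It has two payoff functions $f_+,f_-$ and parameters $\theta,g$. Remove the defender and give each team agent a third action, *abstain*. If anyone abstains, the reward and cost are zero. Otherwise, set
$$r=\tfrac12\big(1-\tfrac g4+\tfrac g4f_+\big),\qquad c=\tfrac12(1-f_-).$$
Let $\alpha=1-\theta$ and $v^*=1-g/4+g\theta/4$. Any agent can force cost zero, so $u^*=\alpha\ge1/4$. A satisfiable formula gives $\mathrm{OPT}(\alpha)\ge v^*$.

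For a no-instance, consider a policy with $V_c\le\alpha+g/2$. Let $z$ be the probability that nobody abstains. If $z=0$, the reward is zero. Otherwise, conditioning on this event gives a product distribution $\mu$, and one of two cases holds.

- If $\mathbb E_\mu f_+\le\theta-g$, then $V_r\le v^*-g^2/4$.
- If $\mathbb E_\mu f_-\le\theta-g$, then $z(\alpha+g)\le\alpha+g/2$. Since $\alpha+g\le1$, we get $V_r\le z\le1-g/2\le v^*-g/4$.

Hence $\mathrm{OPT}(\alpha+g/2)\le v^*-g^2/4$, and accuracy $\epsilon\le g^2/10$ decides the formula. In Theorem 2, squaring the gap changes $\ell$ by a constant factor. In Theorem 3, (11) still gives $2^{-\sqrt N}\le g^2/10$ for large $N$. □

**Proof of Proposition 1.** Assume $\epsilon<1$. Put $\eta=\epsilon/(2H)$, $k=\lceil\eta^{-2}\rceil$, $J=\lceil k/\eta^2\rceil$, and $w=\max_iw_i/H$. Search over all defenders and all team profiles in which the probabilities are multiples of $1/k$ and at most $J$ agents mix. This takes $2^N(Nk)^{O(J)}=M^{1+o(1)}$ operations. Every candidate has value at most $w$, so it suffices to find one with value at least $w-2\eta$.

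By (1), some defender $i$ faces a grid profile of value at least $w-\eta$. Suppose that more than $J$ agents mix in it. Fix either action of $i$, and keep $J$ of the mixing agents unchanged. Make the others pure, one at a time, without lowering the expected cost.

For each of the $J$ remaining agents, let $d_j$ be the difference in expected cost between its two actions, labelled $0$ and $1$. Bessel's inequality gives
$$\sum_j\mathrm{Var}(a_j)\,d_j^2\le\mathrm{Var}(c)\le\tfrac14.$$
Each $\mathrm{Var}(a_j)$ is at least $1/(2k)$, so some $|d_j|\le\eta$. Both actions of that agent have expected cost at least $w-2\eta$. Taking it as the defender gives the required candidate. □
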